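# Posted Pricing via Approximation Algorithms: A Tight Factor of $e$

Claude

*Autonomous unpublished manuscript*

**Keywords:** Mechanism Design, Posted Prices, Partial Information, Attribute Auctions, Black-Box Reductions, Unlimited Supply.

## Abstract

Balcan, Blum, Hartline and Mansour showed that in a large unlimited-supply market, any $\beta$-approximation algorithm for a pricing problem yields an incentive-compatible auction with essentially the same ratio. Their auction collects bids. We ask what becomes of this reduction when the seller can only post prices and see who buys. For attribute auctions, we show that the ratio becomes $e\beta$. A two-round mechanism that calls the algorithm once approaches this ratio for every finite comparison class $\mathcal G$. When the range of valuations is large, no adaptive mechanism making $|\mathcal G|^{o(1)}$ calls does better, even with an exact algorithm and far more bidders than learning requires. If all prices in the class lie in the valuation range $[1,h]$, the loss can be avoided for nearly exact algorithms, and the transition occurs at $\beta-1=\Theta(1/\log h)$. Our reduction also extends to item pricing for single-minded bidders.

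## 1 Introduction

A seller who wants to price-discriminate must choose a good pricing function from a large class, and must do so without knowing what the customers will pay. Balcan, Blum, Hartline and Mansour [3] showed that in large markets the second difficulty adds almost nothing to the first. Given a $\beta$-approximation algorithm for optimizing over a class $\mathcal G$, their auction runs it on the bids of each half of the market and applies the result to the other half. The ratio is $\beta(1+\epsilon)$ once the optimal profit is large compared to $\beta h\epsilon^{-2}\log|\mathcal G|$, where valuations lie in $[1,h]$.

Many sellers never hear a bid. Appendix C of [3] treats this *partial information* setting, in which each customer only accepts or rejects one price, and shows that a good function can still be learned. However, the mechanism given there is no longer a reduction to the pricing problem. It maximizes an estimate that rewards a function for matching the price a customer accepted, and gives nothing for a lower price. No real customer behaves this way, so the estimate is not an input that a pricing algorithm can be given.

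We ask whether the reduction itself survives partial information. We show that it does, at the cost of a factor of exactly $e$.

**A reduction with ratio $e\beta$.** For any finite class $\mathcal G$ and any $\beta$-approximation algorithm, we give a posted-price mechanism that earns $(1-\epsilon)\mathrm{OPT}_{\mathcal G}/(e\beta)$ once $\mathrm{OPT}_{\mathcal G}$ is large compared to $\beta h\epsilon^{-3}\log|\mathcal G|$ (Theorem 1). It uses two rounds of offers and one call to the algorithm.

**A matching lower bound.** For every fixed $\beta\ge1$, the ratio $e\beta$ is optimal as $h\to\infty$ (Theorem 2). The bound is unconditional. It allows the mechanism to choose customers and prices adaptively, to use unlimited computation, and to make $|\mathcal G|^{c}$ calls on inputs of any size, for some constant $c>0$.

**When the loss can be avoided.** Suppose all prices in $\mathcal G$ lie in $[1,h]$. Then the best ratio tends to $1$ if $(\beta-1)\log h\to0$, but it is still at least $e-o(1)$ if $(\beta-1)\log h\to\infty$ (Theorems 2 and 3). For all classes, the loss also disappears if an offer may have three outcomes instead of two (Theorem 4).

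Our mechanism offers uniformly random prices to a small sample. A customer who accepts price $p$ is reported to the algorithm as a group of synthetic bidders with valuation $ep$. The remaining customers are offered the algorithm's prices, scaled by a random factor. We choose this factor so that the synthetic profit of a function estimates the real profit of its scaled version. For the lower bound, we construct a pricing function that extracts $e\beta$ times more than any single price, but looks at most $\beta$ times better than a random single price on any input the seller can assemble.

**The form of the solutions:** As in [3], the prices offered need not come from one function in $\mathcal G$, and the mechanism uses the class only through the algorithm. Our lower bound concerns generic reductions of this kind. It does not rule out a better mechanism that exploits the structure of a particular class.

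**Related work:** Learning a single posted price is studied in [6, 15]. Trying high prices more often than low ones, on a logarithmic scale, is an idea from [3, 6]. Contextual bandit algorithms such as [1] handle general classes, but assume an oracle that optimizes *arbitrary* reward vectors, which a pricing algorithm need not do.

The closest general reductions are those of Kakade, Kalai and Ligett [13] and Hazan, Hu, Li and Li [11], which preserve the ratio of an approximation algorithm for linear optimization under bandit feedback. Their bounds are polynomial in the dimension. Here the dimension is at least the number of distinct attributes, so these bounds give nothing when each customer has a different attribute. Niazadeh et al. [16] convert a family of greedy algorithms to bandit algorithms. Biggs [5] obtains constant-factor guarantees from purchase data using convex surrogate losses, assuming log-concave valuations. We know of no earlier generic reduction for our setting with a ratio independent of $h$, and of no lower bound above $\beta$.

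Several of our tools have precedents. Dudík et al. [8] feed synthetic bidders to an auction optimizer under full information. Random markups appear in prior-independent auctions [9], and smoothed importance weighting in off-policy learning [14]. The identity $\max_p p\ln(1/p)=1/e$ also determines the minimax regret of pricing for one buyer [4]. Hiding a good solution behind an oracle is the usual approach to black-box lower bounds [7, 12].

**Structure of this paper:** Section 2 defines the model. Section 3 gives the reduction and Section 4 the lower bound. Section 5 presents two ways to avoid the loss, Section 6 treats item pricing, and Section 7 lists open questions.

## 2 Definitions

There is a set $S$ of $n$ bidders and a good in unlimited supply. Bidder $i$ has a public attribute $x_i\in\mathcal X$ and a private valuation $v_i\in[1,h]$. Price $q$ earns $\rho(q,v)=q\cdot\mathbf 1[q\le v]$ from valuation $v$. We write $\ell=1+\ln h$ and $\ln^+y=\max(0,\ln y)$.

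A *comparison class* $\mathcal G$ is a finite list of functions $g:\mathcal X\to[0,\infty)$. It is *in range* if all its prices lie in $[1,h]$. An *instance* $I$ is a finite multiset of pairs in $\mathcal X\times[1,h]$, and
$$g(I)=\sum_{(x,u)\in I}\rho(g(x),u).$$
The benchmark is $\mathrm{OPT}_{\mathcal G}=\max_{g\in\mathcal G}g(S)$. A *$\beta$-approximation algorithm* $\mathcal A$ maps every instance $I$ to some $\hat g\in\mathcal G$ with $\hat g(I)\ge\max_g g(I)/\beta$.

**Definition 1** *A* posted-price reduction *is a randomized procedure that knows $h$, $\beta$, $|\mathcal G|$ and all attributes. It may interleave two kinds of steps, choosing each adaptively.*

1. *In an* offer, *it names a price $p$ to a bidder $i$ who has not been approached before, learns whether $v_i\ge p$, and collects $\rho(p,v_i)$.*
2. *In a* query, *it calls $\mathcal A$ on an instance of its choice, or looks up an entry of the list $\mathcal G$. Either way it receives an entire pricing function.*

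Each bidder faces one price that does not depend on his own behavior, so every such reduction is incentive-compatible.

### 2.1 Examples

**The log-uniform price.** Let $\sigma$ be the random price with an atom of mass $1/\ell$ at $1$ and density $1/(\ell q)$ on $(1,h]$. Then
$$\mathbf E[\rho(\sigma,u)]=u/\ell\qquad\text{for all }u\in[1,h].\tag{1}$$
Offering $\sigma$ to everyone is therefore a reduction with no queries and expected profit at least $\mathrm{OPT}_{\mathcal G}/\ell$.

**The equal-revenue market.** An *equal-revenue* valuation satisfies $\Pr[v\ge p]=1/p$ for $p\in[1,h]$. It has density $v^{-2}$ on $[1,h)$ and an atom at $h$. Any price chosen independently of $v$ earns at most $1$ in expectation.

## 3 Generic Reductions

All our mechanisms follow one template, with a parameter $\gamma\in(0,1/4]$.

1. Put each bidder in $S_1$ with probability $\gamma$, and otherwise in $S_2$.
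2. Make each $i\in S_1$ a random trial offer. Depending on the response, add synthetic bidders with attribute $x_i$ to an instance $I$.
3. Compute $\hat g=\mathcal A(I)$.
4. Offer each $i\in S_2$ a random price that depends on $\hat g(x_i)$.

The random choices are independent across bidders and steps. For the analysis, we draw all of them in advance for every bidder.

### 3.1 The Basic Analysis

A *score with range $b\ge h$* assigns to each bidder $i$ and each $g\in\mathcal G$ a random variable $Y_i(g)\in[0,b]$, determined by the outcome of Step 2 for $i$. We require $\mathbf E[Y_i(g)]$ to be at most the expected payment of $i$ if Step 4 were applied to him with the function $g$. Put
$$\psi(g)=\sum_{i\in S}\mathbf E[Y_i(g)],\qquad \hat\psi(g)=\frac1\gamma\sum_{i\in S_1}Y_i(g).$$

**Lemma 1** *Suppose that $\max_g\psi(g)\ge\Psi$, and that $\hat\psi(\hat g)\ge\max_g\hat\psi(g)/\alpha$ always holds, where $\alpha\ge1$. If*
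$$\frac{\Psi}{\alpha}\ge\frac{9b}{\gamma^3}\ln\frac{4|\mathcal G|}{\delta},$$
*then with probability at least $1-\delta$ the profit is at least $(1-4\gamma)\Psi/\alpha$.*

*Proof:* Let $M=\Psi/(3\alpha)$ and fix $g$. The variable $\hat\psi(g)$ has mean $\psi(g)$ and is a sum of independent terms in $[0,b/\gamma]$. By Theorem 6 (Appendix A),
$$|\hat\psi(g)-\psi(g)|\le\gamma\max(\psi(g),M)\tag{2}$$
except with probability $2e^{-\gamma^3M/(3b)}\le\delta/(2|\mathcal G|)$.

Let $\pi(g)$ be the profit of Step 4 run with $g$. It is a sum of independent terms in $[0,h]$, with mean at least $(1-\gamma)\psi(g)$. If $\psi(g)\ge M$, Theorem 6 gives
$$\pi(g)\ge(1-\gamma)^2\psi(g)\tag{3}$$
except with probability $2e^{-\gamma^2(1-\gamma)M/(3h)}\le\delta/(2|\mathcal G|)$.

Assume that these bounds hold for all $g$. Applying (2) to a maximizer of $\psi$ gives $\hat\psi(\hat g)\ge(1-\gamma)\Psi/\alpha\ge2M$. Applying (2) to $\hat g$ then forces $\psi(\hat g)\ge M$, and hence $\psi(\hat g)\ge\hat\psi(\hat g)/(1+\gamma)$. By (3), $\pi(\hat g)\ge(1-\gamma)^4\Psi/\alpha$. ■

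### 3.2 Random Markups

The mechanism $\mathrm{Markup}_{(\mathcal G,\mathcal A)}$ fills in the template as follows.

- **Step 2.** Offer a price $p$ uniform on $[0,h]$. If the bidder accepts and $p\ge1/e$, add $h/p$ copies of $(x_i,\min(ep,h))$ to $I$. The number of copies is rounded randomly to an adjacent integer, preserving its mean.
- **Step 4.** Offer $t\cdot\hat g(x_i)/e$, where $t$ has density $t^{-2}$ on $[1,\infty)$.

All synthetic valuations lie in $[1,h]$, so $I$ is a legal instance. Its expected size is $O(n\ell)$.

**Lemma 2** *Let $Y_i(g)$ be $1/e$ times the profit of $g$ on the synthetic bidders created for $i$. This is a score with range $2h$, and $\mathbf E[Y_i(g)]\ge\rho(g(x_i),v_i)/e$.*

*Proof:* There are at most $h/p+1$ copies and each pays at most $ep$, so $Y_i(g)\le h+p\le2h$.

Let $q=g(x_i)$ and $v=v_i$. If $q=0$ or $q>h$, then $Y_i(g)=0=\rho(q,v)$ and we are done. Otherwise, copies are created and accept $q$ exactly when $\max(q,1)/e\le p\le v$. Integrating $\frac1h\cdot\frac hp\cdot\frac qe$ over this range gives
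$$\mathbf E[Y_i(g)]=\frac qe\ln^+\frac{ev}{\max(q,1)}.$$
If $q\le v$, the logarithm is at least $1$, which proves the lower bound. The expected payment in Step 4 is
$$\int_1^\infty\frac{tq}{e}\,\mathbf 1\!\left[\frac{tq}e\le v\right]\frac{dt}{t^2}=\frac qe\ln^+\frac{ev}{q}\ \ge\ \mathbf E[Y_i(g)].\qquad■$$

**Theorem 1** *Let $\mathcal A$ be a $\beta$-approximation algorithm for $\mathcal G$, and let $\epsilon,\delta\in(0,1)$. If*
$$\mathrm{OPT}_{\mathcal G}\ge\frac{3200\,\beta h}{\epsilon^3}\ln\frac{4|\mathcal G|}{\delta},$$
*then with probability at least $1-\delta$, $\mathrm{Markup}_{(\mathcal G,\mathcal A)}$ with $\gamma=\epsilon/4$ earns at least $(1-\epsilon)\,\mathrm{OPT}_{\mathcal G}/(e\beta)$.*

*Proof:* Since $\hat\psi(g)=g(I)/(e\gamma)$, the algorithm maximizes $\hat\psi$ to within a factor $\beta$. By Lemma 2, we may apply Lemma 1 with $\alpha=\beta$, $b=2h$ and $\Psi=\mathrm{OPT}_{\mathcal G}/e$. Its hypothesis holds because $18\cdot4^3e<3200$. ■

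## 4 Lower Bounds

The mechanism above ignores rejections, never adapts its trial prices, and calls $\mathcal A$ only once. We now show that in the worst case nothing is gained by doing more.

**Theorem 2** *There is an absolute constant $C$ for which the following holds. Fix $\epsilon\in(0,1)$, $\beta$ and $h$ such that either*

*(a) $\beta=1$ and $\ell\ge7/\epsilon$, or*

*(b) $\beta>1$, $\ \ell\ge e\beta$, and $\ \ell\ge C\left(\frac1\epsilon+\frac1{\beta-1}\right)\ln\frac{2\beta}\epsilon$.*

*Then there is a $c>0$ such that, for all sufficiently large $N$ and all $n$ with $\ln N\le n\le e^{\sqrt N}$, every posted-price reduction making at most $N^c$ queries fails as follows. There are a list $\mathcal G$ of $2N$ functions, a $\beta$-approximation algorithm for it, and $n$ bidders, such that*
$$\mathrm{OPT}_{\mathcal G}\ge(1-\epsilon)\,e\beta\, n$$
*while the expected profit of the reduction is at most $(1+\epsilon)n$. In case (b), $\mathcal G$ is in range.*

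For example, if $n$ is a large constant times $\log N$, the theorem requires exponentially many queries in $n$. At the other extreme, it applies to markets much larger than $|\mathcal G|$.

A $\beta$-approximation algorithm is also a $\beta'$-approximation algorithm for every $\beta'\ge\beta$. So we can use (a) when $\beta\le1+\epsilon$, use (b) when $1+\epsilon<\beta\le\ell/e$, and use (b) with parameter $\ell/e$ for larger $\beta$. Together with Theorem 1 and the log-uniform price, this shows that the best ratio attainable in large markets with $|\mathcal G|^{o(1)}$ queries is
$$(1-o(1))\,\min\{e\beta,\ 1+\ln h\}$$
as $h\to\infty$, uniformly over $\beta\ge1$.

### 4.1 Hidden Prices

Let $v$ be an equal-revenue valuation. A *response* is an event of positive probability of the form $\{v\ge p\}$ or $\{v<p\}$, where $p\in[1,h]$. This includes the sure event $\{v\ge1\}$.

**Definition 2** *A random price $z$, jointly distributed with $v$, is* $\lambda$-hidden *if $\mathbf E[\rho(z,u)\mid R]\le\lambda u/\ell$ for every response $R$ and every $u\ge1$.*

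By (1), such a price looks at most $\lambda$ times better than $\sigma$, whatever the seller has observed and whatever synthetic valuation $u$ he reports. It can nevertheless earn almost $e\lambda$ from the true valuation.

**Lemma 3** *Under the hypotheses of Theorem 2, there is a $\lambda$-hidden price $z$ with $\lambda<\beta$ and $\mathbf E[\rho(z,v)]\ge(1-\epsilon/2)e\beta$. In case (a), $z\in\{0\}\cup[1,h]$ and $\Pr[z=0\mid v]\ge1/2$. In case (b), $z\in[1,h]$.*

*Proof:* Let $r=(1-\epsilon/4)e\beta$. Let $B=2$ in case (a), and $B=(100\beta/\epsilon)^2$ in case (b). In both cases $r\le\ell$ and, for a suitable $C$, $(1+\ln B)/\ell\le\epsilon/4$.

Toss a coin of bias $r/\ell$, independently of $v$. Call the outcome a *hit* if the coin shows heads and $B\le v<h$. On a hit, set $z=v$. However $z$ is defined otherwise,
$$\mathbf E[\rho(z,v)]\ge\frac r\ell\ln\frac hB\ge(1-\epsilon/4)r\ge(1-\epsilon/2)e\beta .$$

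Fix $u\ge1$, and let $a(v)=v\cdot\mathbf 1[B\le v\le u,\ v<h]$. Hits contribute $r\,a(v)$ to $\ell\,\mathbf E[\rho(z,u)\mid v]$. The inequality that produces the constant $e$ is
$$\mathbf E[a(v)\mid v\ge p]\le p\ln^+\frac up\le\frac ue.\tag{4}$$

*Case (a).* When there is no hit, set $z=0$. Since $r/\ell\le e/7$, we have $\Pr[z=0\mid v]\ge1/2$. Acceptances are handled by (4). On a rejection $\{v<p\}$ with $p\le2$, the function $a$ vanishes. If $p>2$, the rejection has probability at least $1/2$, so
$$\mathbf E[a(v)\mid v<p]\le2\ln^+(u/2)\le u/e.$$
Thus $z$ is $(r/e)$-hidden, and $r/e<1$.

*Case (b).* When there is no hit, draw $z$ from the law of $\sigma$ conditioned to lie outside $[v/B,vB]$. This window has $\sigma$-probability at most $d/\ell$, where $d=1+2\ln B$. Put
$$\kappa=\frac1{1-d/\ell},\qquad \tau=\frac{1+\ln B}{B}\le\frac2{\sqrt B}=\frac{\epsilon}{50\beta}.$$
For a suitable $C$ we have $\ell\ge4d$ and $\ell>d\beta/(\beta-1)$. Hence $\kappa\le2$ and $\kappa<\beta$. Also $(r+1)\tau\le1$, and in particular $B\ge r+1$.

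For a fixed value of $v$, let $f(v)=\ell\,\mathbf E_\sigma\big[\rho(\sigma,u)\,\mathbf 1[\sigma\notin[v/B,vB]]\big]$. Then
$$\ell\,\mathbf E[\rho(z,u)\mid v]\le F(v):=r\,a(v)+\kappa f(v).$$
From the definition of $\sigma$, we always have $f(v)\le u$, and moreover
$$f(v)\le v/B\ \ \text{ if }v\ge u/B,\qquad f(v)\le u-vB+v/B\ \ \text{ if }v<u/B.$$
It follows that
$$F(v)\le\kappa u\qquad\text{whenever }v\notin[u/B,u].\tag{5}$$
Indeed, for $v>u$ we have $a(v)=0$, and for $v<u/B$ we use $\kappa(B-1/B)\ge r$.

If $u<B$, then $a$ vanishes and $F\le\kappa u$ everywhere. So assume $u\ge B$. We split each response into pieces and bound the conditional mean of $F$ on each piece of positive probability. We use the estimate
$$\mathbf E[\min(v,t)\mid v\ge p]\le p\,(1+\ln(t/p))\qquad(1\le p\le t),\tag{6}$$
whose right side is increasing in $p$.

Consider an acceptance. Its part with $v<u/B$ is covered by (5). What remains has the form $\{v\ge p\}$ with $p\ge u/B$, and (5) covers this too if $p>u$. If $p\le u$, then $f(v)\le\min(v,uB)/B$ on this event, so (4) and (6) give
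$$\mathbf E[F(v)\mid v\ge p]\le ru/e+\kappa\tau u.$$

Consider a rejection. By (5), we need only treat its intersection $R'$ with $\{u/B\le v\le u\}$. There $F(v)\le(r+1)\min(v,u)$. The event $R'$ is an initial segment of $\{v\ge u/B\}$, and $\min(v,u)$ is nondecreasing in $v$. So (6) gives
$$\mathbf E[F(v)\mid R']\le(r+1)\,\mathbf E[\min(v,u)\mid v\ge u/B]\le(r+1)\tau u\le u.$$

Therefore $z$ is $\lambda$-hidden for $\lambda=\max(\kappa,\ r/e+2\tau)$. Since $r/e+2\tau\le\beta-\epsilon\beta/4+\epsilon/25$, we have $\lambda<\beta$. ■

### 4.2 Decoys

Lemma 3 controls only expectations. On an instance with few attributes, or with a few that carry most of the weight, the hidden price may do well by luck. We therefore give the algorithm a supply of *decoys* that can fit any few attributes perfectly and behave like $\sigma$ on the rest.

Fix $\eta\in(0,\epsilon/4]$ with $\lambda(1+\eta)^5\le\beta$. In case (b), also require $\eta\le\beta-1$. Let $P$ be the set of powers of $1+\eta$ in $[1,h)$. Obtain $\bar z$ and $\bar\sigma$ by rounding $z$ and $\sigma$ down to $P$, leaving the price $0$ unchanged. A price $q$ and its rounding $\bar q$ satisfy
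$$\rho(q,u)/(1+\eta)\le\rho(\bar q,u)\le\rho(q,(1+\eta)u).$$
So for every response $R$ and every $u\in[1,h]$,
$$\mathbf E[\rho(\bar z,u)\mid R]\le\lambda(1+\eta)^2\,\mathbf E[\rho(\bar\sigma,u)],\tag{7}$$
and
$$\mathbf E[\rho(\bar z,v)]\ge(1-3\epsilon/4)\,e\beta.\tag{8}$$

Write $s(q)=\Pr[\bar\sigma=q]$ and $s_0=\min_{q\in P}s(q)\in(0,1/2]$. Define $k$ by
$$k+1=\left\lfloor\frac{\ln N}{4\ln(1/s_0)}\right\rfloor.$$
Then $k=\Theta(\log N)$ and $k+1\le n$. The attribute space is $\{1,\dots,n\}$.

**Lemma 4** *For large $N$, there is a list $\mathcal D$ of $N$ functions from $\{1,\dots,n\}$ to $P$ with the following property. For any $k+1$ distinct attributes and any $q_0,\dots,q_k\in P$, the fraction of $\mathcal D$ that assigns these prices to these attributes is within a factor $1+\eta$ of $\prod_js(q_j)$.*

*Proof:* Draw all values of all functions independently from the law of $\bar\sigma$. Each pattern is expected to occur at least $Ns_0^{k+1}\ge N^{3/4}$ times. By Theorem 6, its count has relative error above $\eta/2$ with probability at most $2e^{-\eta^2N^{3/4}/12}$. There are at most $(n|P|)^{k+1}=e^{O(\sqrt N\log N)}$ patterns, so a union bound suffices. ■

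Fix such a list $\mathcal D$. Let $(v_x,\bar z_x)$, for $x=1,\dots,n$, be independent copies of $(v,\bar z)$. Bidder $x$ has attribute $x$ and valuation $v_x$. The *planted function* is $g^*(x)=\bar z_x$.

**Lemma 5** *Fix an instance $I$, and condition each $v_x$ on an arbitrary response. Then*
$$\Pr\Big[g^*(I)>\beta\max_{g\in\mathcal D}g(I)\Big]\le3e^{-\eta^2k/3}.$$

*Proof:* Let $\phi_x(q)$ be the profit of price $q$ on the members of $I$ with attribute $x$, and let $w_x=\max_{q\in P}\phi_x(q)$. Let $T$ consist of $k$ attributes with the largest values of $w_x$, and put
$$W=\sum_{x\in T}w_x,\qquad\omega=\min_{x\in T}w_x,\qquad U=\sum_{x\notin T}\mathbf E[\phi_x(\bar\sigma)].$$
Choose a price attaining $w_x$ for each $x\in T$, and consider the decoys that use these prices on $T$. By Lemma 4 such decoys exist, and for every $x\notin T$ and $q\in P$, at least an $s(q)/(1+\eta)^2$ fraction of them have $g(x)=q$. Averaging over them gives
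$$\max_{g\in\mathcal D}g(I)\ge W+\frac{U}{(1+\eta)^2}.\tag{9}$$

Let $Z=\sum_{x\notin T}\phi_x(g^*(x))$. Under the conditioning, its terms remain independent and lie in $[0,\omega]$. If $\omega=0$, then $g^*(I)\le W$ and we are done. Otherwise, summing (7) over the members of $I$ with attribute outside $T$ gives $\mathbf E[Z]\le\lambda(1+\eta)^2U$. Apply Theorem 6 with $M=\lambda(1+\eta)^2U+k\omega$. Except with probability $2e^{-\eta^2k/3}$,
$$Z\le\lambda(1+\eta)^3U+\eta k\omega\le\frac{\beta U}{(1+\eta)^2}+\eta k\omega.$$
By (9), it remains to show that the profit of $g^*$ on $T$, plus $\eta k\omega$, is at most $\beta W$.

In case (b), this holds because $k\omega\le W$ and $\eta\le\beta-1$. In case (a), each $g^*(x)$ is $0$ with conditional probability at least $1/2$. By Hoeffding's inequality, $g^*$ vanishes on at least $k/4$ attributes of $T$, except with probability $e^{-k/8}\le e^{-\eta^2k/3}$. Its profit on $T$ is then at most $W-k\omega/4$, and $\eta\le1/4$. ■

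*Proof of Theorem 2:* Form $\mathcal G$ by listing $\mathcal D$ twice and overwriting a uniformly random entry of the second copy with $g^*$. On input $I$, let $\mathcal A$ find the best decoy, breaking ties by index. It returns this decoy if its profit is at least $g^*(I)/\beta$, and returns $g^*$ otherwise. This is a $\beta$-approximation algorithm on every instance. In case (b), the class is in range.

Choose $c\in(0,1/2]$ so that the bound of Lemma 5 is at most $N^{-2c}$ for large $N$. Fix the coins of the reduction. Consider the *ideal run*, in which no entry is overwritten and every call returns the best decoy.

In the ideal run, the history is determined by the bidders' answers, and each bidder answers at most once. Conditioning on a history therefore leaves the pairs $(v_x,\bar z_x)$ independent, with each $v_x$ conditioned on one response. For a bidder not yet approached, this response is the sure event. Two facts follow.

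- Each offer earns at most $1$ in expectation, so the ideal run earns at most $n$ in expectation.
- Each query of the ideal run would be answered differently in the real run with probability at most $N^{-2c}$. For a call this is Lemma 5. A look-up hits the overwritten entry with probability at most $1/N$.

The two runs coincide until such a query occurs. So the real run earns at most $n+nhN^{-c}$ in expectation, and this remains true after averaging over the coins.

By (8) and Hoeffding's inequality, $g^*(S)\ge(1-\epsilon)e\beta n$ with probability $1-o(1)$ as $N\to\infty$. Conditioned on this event, the expected profit is at most $(1+o(1))n$. Some realization of the valuations and of $\mathcal G$ therefore has both required properties. ■

## 5 Avoiding the Loss

### 5.1 Nearly Exact Algorithms

For a class that is in range, an equal-revenue population of synthetic bidders pays the same amount to every function. Its demand curve decreases steeply enough that we can add a narrow bump and keep it monotone. An exact algorithm then optimizes the bumps, whereas an approximation algorithm can meet its guarantee from the background alone. The next theorem and Theorem 2(b) show that the accuracy needed is $\beta-1=\Theta(1/\log h)$.

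**Theorem 3** *Let $\mathcal G$ be in range, let $\gamma\in(0,1/8]$, and let $\mathcal A$ be a $\beta$-approximation algorithm with $\beta\le1+\gamma^4/(3\ell)$. If $\mathrm{OPT}_{\mathcal G}\ge18h\gamma^{-4}\ln(4|\mathcal G|/\delta)$, then a posted-price reduction making one call earns at least $(1-8\gamma)\mathrm{OPT}_{\mathcal G}$ with probability at least $1-\delta$.*

*Proof:* Let $\Lambda(y)=\max(0,\gamma-|y-\gamma|)$. This function is supported on $[0,2\gamma]$ and has integral $\gamma^2$. Let $K=3h\ell/\gamma^4$.

In Step 2, offer a price $p$ uniform on $[0,h]$. If the bidder accepts, define
$$D(q)=K\,\frac{1+\Lambda(\ln(q/p))}{q}\qquad(q\in[1,h]).$$
This function is continuous, and it is nonincreasing because $\Lambda$ is nonnegative and $1$-Lipschitz. For each $j=1,\dots,\lfloor D(1)\rfloor$, add a synthetic bidder with valuation $\max\{q\in[1,h]:D(q)\ge j\}$. Exactly $\lfloor D(q)\rfloor$ of these bidders accept a price $q\in[1,h]$.

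In Step 4, offer $\sigma$ with probability $\gamma$. Otherwise offer $e^{-y}\hat g(x_i)$, where $y$ has density $\Lambda/\gamma^2$. Define
$$Y_i(g)=\mathbf 1[p\le v_i]\cdot h\left(\frac{1-\gamma}{\gamma^2}\,\Lambda\Big(\ln\frac{g(x_i)}p\Big)+\frac\gamma\ell\right)\le\frac h\gamma.$$
With $q=g(x_i)$, the substitution $p=qe^{-y}$ gives
$$\mathbf E[Y_i(g)]=(1-\gamma)\int\frac{\Lambda(y)}{\gamma^2}\,\rho(qe^{-y},v_i)\,dy+\frac{\gamma v_i}\ell.$$
By (1), this is exactly the expected payment in Step 4. It is at least $(1-\gamma)e^{-2\gamma}\rho(q,v_i)$. So $Y$ is a score, and we may take $\Psi=(1-3\gamma)\mathrm{OPT}_{\mathcal G}$.

Suppose $n_1$ bidders accept in Step 2, and let $J(g)$ be the sum of $\Lambda(\ln(g(x_i)/p_i))$ over them, where $p_i$ is the trial price of $i$. Then
$$n_1+J(g)-n_1h/K\ \le\ g(I)/K\ \le\ n_1+J(g)\ \le\ 2n_1.$$
Since $\hat g(I)\ge g(I)-(\beta-1)g(I)$ for every $g$, we get
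$$J(\hat g)\ge J(g)-n_1\big(h/K+2(\beta-1)\big)\ge J(g)-n_1\gamma^4/\ell.$$
Now $\hat\psi(g)=(1-\gamma)h\gamma^{-3}J(g)+hn_1/\ell$, and therefore
$$\hat\psi(\hat g)\ge\hat\psi(g)-\gamma hn_1/\ell\ge(1-\gamma)\hat\psi(g).$$
Apply Lemma 1 with $\alpha=1/(1-\gamma)$ and $b=h/\gamma$, noting that $\Psi/\alpha\ge(1-4\gamma)\mathrm{OPT}_{\mathcal G}\ge\mathrm{OPT}_{\mathcal G}/2$. ■

By Theorem 2(a), the assumption that $\mathcal G$ is in range cannot be dropped. It suffices for the lower bound that functions may charge $0$ to some customers, or equivalently decline to serve them.

### 5.2 Offers with Three Outcomes

The lower bound uses the fact that a response bounds the valuation from one side only. If bidders are risk-neutral, one additional option removes this obstacle.

**Theorem 4** *Suppose that a trial offer may include, next to the price of the good, a price for receiving it with probability $1/2$. Let $\gamma\in(0,1/4]$, let $\mathcal A$ be a $\beta$-approximation algorithm for any class $\mathcal G$, and let $\mathrm{OPT}_{\mathcal G}\ge24\beta h\gamma^{-4}\ln(4|\mathcal G|/\delta)$. Then one call suffices to earn $(1-5\gamma)\mathrm{OPT}_{\mathcal G}/\beta$ with probability at least $1-\delta$.*

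*Proof:* In Step 2, draw $p$ uniformly from $[0,h]$. Price the lottery at $p/2$ and the good at $(p+e^\gamma p)/2$. Apart from ties, which have probability zero, a bidder with valuation $v$ picks the lottery exactly when $p<v<e^\gamma p$. In that case add $h/p$ copies, randomly rounded, with valuation $u=\min(e^\gamma p,h)$. In Step 4, offer $e^{-\gamma}\hat g(x_i)$.

The expected number of copies is $\int_{ve^{-\gamma}}^vdp/p=\gamma$. Each has $v\le u\le e^\gamma v$, so
$$\rho(q,v)\le\rho(q,u)\le e^\gamma\rho(e^{-\gamma}q,v).$$
Hence $e^{-\gamma}/\gamma$ times the profit of $g$ on these copies is a score with range $2h/\gamma$ and mean at least $e^{-\gamma}\rho(g(x_i),v)$. Apply Lemma 1 with $\alpha=\beta$ and $\Psi=e^{-\gamma}\mathrm{OPT}_{\mathcal G}$. ■

## 6 Combinatorial Auctions

Suppose there are $m$ items in unlimited supply, and each bidder wants one nonempty bundle, which he values in $[1,h]$. Both the bundle and the valuation are private. The seller posts item prices to each bidder and sees what is bought. An instance is now a multiset of bundles with valuations.

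**Theorem 5** *For single-minded bidders and any finite class $\mathcal G$ of item pricings, there is a posted-price mechanism with the guarantee of Theorem 1, provided the required value of $\mathrm{OPT}_{\mathcal G}$ is multiplied by $1+\ln m$.*

*Proof:* Let $L=1+\ln m$. In Step 2, post the same price $y$ on all items, where $y$ has density $\min(m,h/y)/(Lh)$ on $(0,h]$. A bundle of size $j$ then costs $p=jy$, and the density of $p$ on $(0,h]$ is
$$\frac{\min(m/j,\ h/p)}{Lh}\ge\frac1{Lh}.$$
A purchase reveals the bundle. The seller can therefore discard observed purchases at random so that the retained ones have density exactly $1/(Lh)$ on $(0,v_i]$. From these he creates synthetic bidders as in Section 3.2, with the bundle in place of the attribute. In Step 4, he multiplies all item prices by $t/e$, which scales the price of the unknown bundle by the same factor.

The proof of Lemma 2 now shows that $L/e$ times the synthetic profit is a score with range $2Lh$ and the same mean as before. Lemma 1 completes the proof. ■

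Algorithms over unrestricted item prices can also be used. Round each price down to the set consisting of $0$ and the numbers $(1+\epsilon)^j\epsilon/(\beta m^2)\le h$, for $j\ge0$. Every buyer still buys, and his payment falls by at most an $\epsilon$ fraction plus $\epsilon/(\beta m)$. Every instance $I$ has optimum at least $|I|/m$, obtained by pricing each item at $1/m$. So rounding costs both the algorithm and the benchmark only a factor $1-O(\epsilon)$.

We obtain ratio $(1+O(\epsilon))e\beta$ once the optimal profit exceeds a threshold of $\tilde O(\beta hm/\epsilon^3)$. For instance, the $4$-approximation of [2] for bundles of size at most two gives ratio $4e+\epsilon$, and the approximation scheme of [10] for the highway problem gives ratio $e+\epsilon$.

## 7 Conclusions and Discussion

In a large market, a seller who hears bids loses essentially nothing by using a pricing algorithm as a black box. A seller who can search the whole class loses essentially nothing by posting prices. We have shown that a seller under both restrictions loses a factor of $e$ in the worst case, and that one call to the algorithm is enough to lose no more.

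Three questions remain. First, our lower bound is in the query model, and it would be interesting to find an explicit class on which the same gap follows from a standard complexity assumption. Second, the bound is asymptotic in $h$, and we do not know the optimal ratio for a fixed range of valuations. Third, the reduction uses the fact that scaling all prices only changes whether a bidder buys. A unit-demand bidder may switch items instead, and we do not know whether any constant-factor reduction exists for such bidders.

## A Concentration Inequalities

We use the following standard consequence of Bernstein's inequality. It holds because the variance of $X$ is at most $bM$.

**Theorem 6** *Let $X$ be a sum of independent random variables with values in $[0,b]$. For every $M\ge\mathbf E[X]$ and every $\gamma\in(0,1]$,*
$$\Pr\big[|X-\mathbf E[X]|>\gamma M\big]\le2e^{-\gamma^2M/(3b)}.$$

We also use Hoeffding's inequality: if $X$ is a sum of $k$ such variables, then $\Pr[X\le\mathbf E[X]-t]\le e^{-2t^2/(kb^2)}$ for every $t>0$.
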